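# A short proof of a consistency theorem for the conditional $L_1$-median

Claude

*Autonomous unpublished manuscript*

**Abstract**

Equip $\mathbb R^d$ with a strictly convex norm. Let $Q(\cdot|x)$ be a conditional distribution that is never carried by a line, and let $Q_n(\cdot|x)$ be its estimate based on a continuous positive kernel. Suppose that the $Q_n$-integral of each bounded Borel function converges to its $Q$-integral almost surely, uniformly in $x$ on a compact set. We give a short, self-contained proof that, almost surely, the $L_1$-medians of $Q_n$ are eventually unique and continuous on this set and converge uniformly to those of $Q$. This is a theorem of Berlinet, Cadre and Gannoun, with its mixing and uniform uniqueness hypotheses removed.

*AMS subject classification.* Primary 62G05; secondary 62G20.

*Keywords:* Conditional $L_1$-median, kernel estimation, dependent observations, convexity.

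## 1. Introduction

The conditional $L_1$-median is a robust predictor of a random vector. Berlinet, Cadre and Gannoun proved uniform consistency of its kernel estimate, first for i.i.d. observations (2001a) and then for dependent ones (2001b). Their second proof uses weak convergence and a mixing inequality to show that the responses are not collinear. It then takes three facts from the first paper: the continuity of the estimated medians, the uniform convergence of the criteria, and a uniform bound on the medians. A uniform uniqueness hypothesis completes the argument.

This note proves the second theorem more simply, through two observations. Three fixed balls suffice to rule out collinearity. Once the sample size is allowed to take the value $\infty$, the continuity of the estimates, the continuity of their limit and the uniform convergence all follow from the continuity of one map on a compact space.

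The tools are classical, and our contribution is this way of combining them. Lemma 2 is due to Kemperman (1987, Theorem 2.17); see also Milasevic and Ducharme (1987). Lemma 3 is the usual convexity argument, as in Hjort and Pollard (1993, Lemmas 1 and 2), which Kato (2009) extended to criteria depending on a parameter. Continuity of a minimizer in a parameter goes back to Berge (1963), and Jaffe (2024) gives a general continuity theorem for Fréchet means and medians. We prove both lemmas in a few lines and rely on none of these works.

## 2. Definitions, notation and main result

Consider random pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^s\times\mathbb R^d$, with $s\ge1$ and $d\ge2$. The norm on $\mathbb R^d$ is strictly convex, that is, $\|u+v\|<\|u\|+\|v\|$ for linearly independent $u$ and $v$. We write $Q(\cdot|x)$ for the law of $Y$ given $X=x$ and assume throughout that no $Q(\cdot|x)$ is carried by a straight line. Given a probability density $K$ on $\mathbb R^s$ and bandwidths $h_n>0$, the kernel estimate of $Q$ is

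$$Q_n(\cdot|x)=\frac{\sum_{i=1}^n K\big((x-X_i)/h_n\big)\,\delta_{Y_i}}{\sum_{i=1}^n K\big((x-X_i)/h_n\big)}.$$

Put $f_a(y)=\|y-a\|-\|y\|$, so that $|f_a|\le\|a\|$. An *$L_1$-median* of a probability measure $\nu$ on $\mathbb R^d$ is a minimizer of $a\mapsto\int f_a\,d\nu$. This function is convex and 1-Lipschitz, because each $a\mapsto f_a(y)$ is. In particular this holds for the criteria

$$\varphi_n(a,x)=\int f_a(y)\,dQ_n(y|x),\qquad \varphi(a,x)=\int f_a(y)\,dQ(y|x).$$

Their minimizers in $a$, when unique, are denoted by $\mu_n(x)$ and $\mu(x)$. By Lemma 2 below, $\mu(x)$ is always well defined.

Fix a nonempty compact set $\mathcal C\subset\mathbb R^s$ and a countable dense set $D\subset\mathbb R^d$. We need two of the four hypotheses of Berlinet et al. (2001b), and we keep their labels.

**(H2)** $K$ is continuous and everywhere positive.

**(H3)** For each bounded Borel function $f:\mathbb R^d\to\mathbb R$, almost surely,

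$$\sup_{x\in\mathcal C}\Big|\int f(y)\,dQ_n(y|x)-\int f(y)\,dQ(y|x)\Big|\longrightarrow0. \tag{1}$$

**Comments on hypotheses**

The null set in (H3) may depend on $f$, so we shall use (1) for countably many functions only. Any restriction on the dependence of the observations or on the bandwidths enters solely through (H3).

The two omitted hypotheses are (H1) and (H4). The first asks that a function which nearly minimizes $\varphi$, uniformly over $\mathcal C$, be uniformly close to $\mu$. The second asks that $(Y_i)$ be strongly mixing and that the probability of three consecutive terms being collinear not depend on their position. The conclusions below are those of Berlinet et al. (2001b, Theorem 1), so that theorem is contained in the following one.

**Theorem 1.** *In the above setting, under* (H2) *and* (H3), *the following statements hold with probability 1.*

*i) There is an integer $N$ such that, for all $n\ge N$, the $L_1$-median $\mu_n(x)$ exists and is unique for every $x\in\mathcal C$, and $\mu_n$ is continuous on $\mathcal C$.*

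*ii) $\sup_{x\in\mathcal C}\|\mu_n(x)-\mu(x)\|\to0$ as $n\to\infty$.*

*Moreover, $\mu$ is continuous on $\mathcal C$.*

We begin with the two lemmas, both of which are deterministic.

**Lemma 2.** *A probability measure $\nu$ on $\mathbb R^d$ that is not carried by a line has exactly one $L_1$-median.*

**Proof.** Let $F(a)=\int f_a\,d\nu$. By dominated convergence, $F(a)/\|a\|\to1$ as $\|a\|\to\infty$, so the continuous function $F$ attains its minimum. If it does so at two points $a\ne b$, then

$$\int\big(\|y-a\|+\|y-b\|-\|2y-a-b\|\big)\,d\nu(y)=F(a)+F(b)-2F\big(\tfrac{a+b}2\big)\le0.$$

The integrand is nonnegative, and by strict convexity it is positive off the line through $a$ and $b$. That line therefore carries $\nu$, a contradiction. □

**Lemma 3.** *Let $F,F_1,F_2,\dots$ be convex 1-Lipschitz functions on $\mathbb R^d$ with $F_k\to F$ pointwise on $D$. If $m_k$ minimizes $F_k$ and $m$ is the unique minimizer of $F$, then $m_k\to m$.*

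**Proof.** If not, we may pass to a subsequence and assume that $\|m_k-m\|\ge\varepsilon>0$ for all $k$. Let $b_k$ be the point of the segment $[m,m_k]$ at distance $\varepsilon$ from $m$. Since $F_k(m_k)\le F_k(m)$, convexity gives

$$F_k(b_k)\le F_k(m). \tag{2}$$

Passing to a further subsequence, we may assume that $b_k\to b$, where $\|b-m\|=\varepsilon$. For every $q\in D$,

$$|F_k(b_k)-F(b)|\le\|b_k-q\|+|F_k(q)-F(q)|+\|q-b\|\longrightarrow2\|q-b\|.$$

As $D$ is dense, $F_k(b_k)\to F(b)$, and likewise $F_k(m)\to F(m)$. Then (2) yields $F(b)\le F(m)$, contradicting the uniqueness of $m$. □

## 3. Proof of Theorem 1

Fix $x_0\in\mathcal C$ and three non-collinear points in the support of $Q(\cdot|x_0)$. Centre open balls $B_1,B_2,B_3$ at these points, small enough that no line meets all three. Each ball has positive $Q(\cdot|x_0)$-measure. By (H3), with probability 1, (1) holds simultaneously for the indicators of the three balls and for all $f_q$ with $q\in D$. We fix such an outcome.

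*Step 1. Existence and uniqueness.* By (1), there is an $N$ with $Q_N(B_j|x_0)>0$ for $j=1,2,3$. Each ball thus contains one of $Y_1,\dots,Y_N$, so these points are not collinear. Since $K>0$, all of them are atoms of $Q_n(\cdot|x)$ for every $n\ge N$ and $x\in\mathcal C$. By Lemma 2, $\mu_n(x)$ exists and is unique.

*Step 2. Continuity and uniform convergence.* Put $\varphi_\infty=\varphi$ and $\mu_\infty=\mu$. The space

$$T=\{N,N+1,\dots,\infty\}\times\mathcal C$$

is compact for the distance $|1/n-1/n'|+|x-x'|$, where $1/\infty=0$.

Let $q\in D$. The functions $\varphi_n(q,\cdot)$, $n<\infty$, are continuous by (H2), and by (1) they converge uniformly on $\mathcal C$ to $\varphi_\infty(q,\cdot)$, which is therefore continuous too. Hence $(n,x)\mapsto\varphi_n(q,x)$ is continuous on $T$.

Consequently, if $(n_k,x_k)\to(n,x)$ in $T$, Lemma 3 applies to $F_k=\varphi_{n_k}(\cdot,x_k)$ and $F=\varphi_n(\cdot,x)$ and gives $\mu_{n_k}(x_k)\to\mu_n(x)$. In other words,

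$$(n,x)\longmapsto\mu_n(x)\quad\text{is continuous on }T.$$

Fixing $n$ gives the continuity of $\mu_n$, which completes *i)*, and for $n=\infty$ that of $\mu$. Since $T$ is compact, the map is uniformly continuous. The points $(n,x)$ and $(\infty,x)$ are at distance $1/n$ for every $x\in\mathcal C$, and *ii)* follows. □
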